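# A SHORT PROOF OF SHEAHAN'S THEOREM ON ROBUST REGRESSION WITH A REPLICATED DESIGN AND ASYMMETRIC ERROR TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof of the main theorem of Sheahan (1979) is given under its original hypotheses. The design consists of $p$ linearly independent rows, each repeated with positive limiting frequency. The errors are i.i.d., standard normal on $[-d,d]$, and arbitrary in tails of total mass $\alpha<\frac12$. The score $\psi$ is continuously differentiable, odd, non-negative on the positive axis and not identically zero, and it vanishes outside an interval determined by $\alpha$. The theorem asserts that the M-estimator computed by Newton's method from the group medians is consistent and asymptotically normal. The proof uses a linear change of variable, the inequality $\tanh y\le y$ for $y\ge0$, and a stability lemma for Newton's method.

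The same lemma yields Sheahan's two extensions to unknown scale. The first uses a preliminary scale estimate and a correspondingly narrower score. The second estimates scale simultaneously, for $\alpha\le.05$ and $\psi$ supported in $[-.9,.9]$. We prove it without computer verification and correct its limiting variances.

## 1. INTRODUCTION

Huber (1964, 1973) developed M-estimation for location and for regression. Collins (1976) treated location when the error distribution is normal in the centre and unknown, possibly asymmetric, in the tails. His scores vanish outside a compact set, so the estimating equation has many roots. He selected one by running Newton's method from the sample median.

Sheahan (1979) carried this construction over to the linear model with a replicated design. His main theorem, (5.123) and (5.124) of the thesis, states that for the model and scores of Section 3 below the limit $T_n$ of the Newton iterates satisfies

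$$T_n\xrightarrow{P}\theta,\qquad n^{1/2}(T_n-\theta)\xrightarrow{\mathcal D}N\big(0,\,V(\psi)\,C_0^{-1}\big),\qquad V(\psi)=\frac{\int\psi^2\phi}{\left(\int\psi\phi'\right)^2}.\tag{1.1}$$

Here $\phi$ is the standard normal density, $C$ is the design matrix and $C_0=\lim C^TC/n$. Other error models and designs were considered by Collins, Sheahan and Zheng (1986) and by Lind, Mehra and Sheahan (1992). Clarke (1986) studied the regions from which Newton's method reaches a location M-estimator. We know these three papers from their abstracts, and Collins's proof from the account in the thesis.

The difficulty in (1.1) is that the starting value is inconsistent, so local convergence theorems do not suffice. The thesis first produces a root of the sample equation by a Leray–Schauder argument and proves it unique. Then, following Collins (1973), it proves tightness of the process obtained by dividing the length of the Newton step by the distance to that random root. Separate lemmas control the inverse Jacobians and the signs of the steps.

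Two observations remove all of this. First, in the coordinates given by the fitted group means, the sample iteration splits exactly into $p$ scalar iterations. The thesis has this factorization for the population equation, but does not use it for the sample equation (see its Remark (5.6)). Second, the root need not be known in advance. Uniform approximation of the population Newton map drives the iterates into a small ball. There the derivative is almost constant, so each step is at most half the preceding one, and the root appears as the limit. This second observation shortens the argument even when $p=1$. The only probability needed is the weak law of large numbers, the central limit theorem and Slutsky's theorem.

The ingredients have precedents. Affine invariance of Newton's method is classical (see Deuflhard and Heindl (1979)), as is its local convergence (Ortega and Rheinboldt (1970)). Passing from a population contraction to a small ball for the sample iterates is the method of Balakrishnan, Wainwright and Yu (2017); see Ioannou, Pydi and Loh (2023) for a robust variant of Newton's method. Geyer (2012, Lemma B.2) proves continuity of the Newton limit at quadratic objectives. The inequality in (4.1) is due to Collins (1976). Our contribution is the short route through these ideas, and each step is proved here.

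Sections 2–5 prove (1.1). Sections 6 and 7 treat unknown scale and are not needed for the main theorem.

## 2. BASIC RESULTS

On $\mathbb R^m$ we use the maximum norm $|\cdot|$. Its operator norm $\|\cdot\|$ is the largest absolute row sum. Let $B=\{u:|u|\le r\}$, where $r>0$. For a continuously differentiable map $g$ from a neighbourhood of $B$ into $\mathbb R^m$, put

$$N_g(u)=u-g'(u)^{-1}g(u),\qquad \|g\|_B=\sup_{u\in B}\big(|g(u)|+\|g'(u)\|\big).$$

A *Newton sequence* for $g$ is a sequence with $u^{j+1}=N_g(u^j)$. If $F(t)=Lg(A(t-\theta))$ with $L$ and $A$ invertible, the chain rule gives

$$A\big(N_F(t)-\theta\big)=N_g\big(A(t-\theta)\big).\tag{2.1}$$

Thus $u=A(t-\theta)$ carries Newton sequences for $F$ to Newton sequences for $g$.

**(2.2) LEMMA:** *Let $f$ be continuously differentiable, with $f'$ invertible on $B$ and $|N_f(u)|\le\kappa|u|$ on $B$ for some $\kappa<1$. For every $\delta>0$ there is $\eta>0$ with the following property. If $\|g-f\|_B<\eta$, then the Newton sequence for $g$ from any point of $B$ is well defined and converges to a zero $z$ of $g$ with $|z|\le\delta$.*

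**Proof:** Let $K=\max_B\|(f')^{-1}\|$. Decrease $\delta$ so that $\delta\le r$ and $\|f'(u)-f'(v)\|\le1/(8K)$ whenever $|u|,|v|\le\delta$. By compactness and continuity of matrix inversion, for small $\eta$ we have

a) $g'$ is invertible and $\|(g')^{-1}\|\le2K$ on $B$;

b) $|N_g-N_f|\le(1-\kappa)\delta/2$ on $B$;

c) $\|g'(u)-g'(v)\|\le1/(4K)$ whenever $|u|,|v|\le\delta$.

By b), $|u^{j+1}|\le\kappa|u^j|+(1-\kappa)\delta/2$. Hence the sequence stays in $B$ and $|u^j|\le\kappa^jr+\delta/2$, which is at most $\delta$ for large $j$. Put $h^j=u^{j+1}-u^j$. Since $g(u^j)=-g'(u^j)h^j$,

$$h^{j+1}=-g'(u^{j+1})^{-1}\int_0^1\big[g'(u^j+\tau h^j)-g'(u^j)\big]h^j\,d\tau .$$

By a) and c), $|h^{j+1}|\le|h^j|/2$ for large $j$. So $u^j$ converges to some $z$ with $|z|\le\delta$, and $g(z)=-\lim g'(u^j)h^j=0$. □

**(2.3) COROLLARY:** *Let $f$ be as in (2.2), and let $f_n$ be random continuously differentiable maps with $\|f_n-f\|_B\xrightarrow{P}0$. Start Newton's method for $f_n$ at a point that lies in $B$ with probability tending to one. Then, with probability tending to one, the iterates converge to a zero $z_n$ of $f_n$. Moreover,*

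$$z_n\xrightarrow{P}0,\qquad z_n=-\big(f'(0)^{-1}+o_P(1)\big)f_n(0).$$

**Proof:** Convergence of the iterates and $z_n\xrightarrow{P}0$ follow from (2.2). Also $0=f_n(z_n)=f_n(0)+J_nz_n$, where $J_n=\int_0^1f_n'(\tau z_n)\,d\tau\xrightarrow{P}f'(0)$. □

We also need the elementary uniform law of large numbers. Let $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ be i.i.d., let $D\subset\mathbb R^m$ be compact, and let $h$ be continuous with compact support on $\mathbb R\times D$. Then

$$\sup_{u\in D}\Big|\frac1n\sum_{l=1}^nh(\varepsilon_l,u)-Eh(\varepsilon,u)\Big|\xrightarrow{P}0.\tag{2.4}$$

Indeed, $h$ is uniformly continuous, so the supremum is within any prescribed amount of the maximum over a fixed finite subset of $D$. The weak law applies at each point of that subset.

## 3. THE MODEL AND THE ESTIMATOR

Let $\Phi$ be the standard normal distribution function. Fix $0<\alpha<\frac12$ and put

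$$d=\Phi^{-1}(1-\tfrac\alpha2),\qquad k=\Phi^{-1}(\tfrac12+\tfrac\alpha2),\qquad c=d-k .$$

Then $0<k<d$. Since $k<\Phi^{-1}(\frac34)<.7$, we have $k^2<\frac12$.

The observations are

$$X_{il}=a_i^T\theta+\varepsilon_{il},\qquad i=1,\dots,p,\quad l=1,\dots,n_i .\tag{3.1}$$

The matrix $A$ with rows $a_1^T,\dots,a_p^T$ is invertible, $n=\sum n_i$, and $n_i/n\to q_i>0$. With $Q_n=\operatorname{diag}(n_i/n)$ and $Q=\operatorname{diag}(q_i)$, the design matrix satisfies $C^TC/n=A^TQ_nA\to A^TQA=C_0$. The errors are i.i.d. copies of a variable $\varepsilon$ whose distribution function $G$ satisfies

$$G=\Phi+\gamma\ \text{ on }[-d,d],\qquad\text{for some }|\gamma|<\alpha/2 .\tag{3.2}$$

For $a>0$, let $\Psi_a$ be the class of continuously differentiable odd functions that vanish outside $[-a,a]$, are non-negative on $[0,a]$, and are not identically zero.

**(3.3) DEFINITION:** *Let $\psi\in\Psi_c$. Let $M_i$ be a median of $X_{i1},\dots,X_{in_i}$, and put $\theta^*=A^{-1}(M_1,\dots,M_p)^T$. The estimator $T_n$ is the limit of the Newton sequence started at $\theta^*$ for*

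$$F_n(t)=\frac1n\sum_{i,l}a_i\,\psi(X_{il}-a_i^Tt).$$

*If this sequence is undefined or does not converge, $T_n=\theta^*$.*

Grouping the terms by $i$ gives

$$F_n(t)=A^TQ_n\,f_n\big(A(t-\theta)\big),\qquad f_n(u)=\Big(\frac1{n_i}\sum_l\psi(\varepsilon_{il}-u_i)\Big)_{i=1}^p .\tag{3.4}$$

By (2.1), it suffices to study Newton's method for $f_n$. Its starting point $A(\theta^*-\theta)$ is the vector of group medians of the errors.

## 4. NEWTON'S METHOD FOR THE POPULATION EQUATION

Put $\lambda(v)=E\psi(\varepsilon-v)$ and $f(u)=Ef_n(u)=(\lambda(u_1),\dots,\lambda(u_p))^T$. By dominated convergence, $f$ is continuously differentiable and $f'=Ef_n'$.

**(4.1) LEMMA:** *For $\psi\in\Psi_c$, the map $f$ satisfies the hypotheses of (2.2) with $r=k$. Also $f'(0)$ is $\int\psi\phi'$ times the identity.*

**Proof:** Let $|v|\le k$. Then $\psi(\cdot-v)$ vanishes outside $(-d,d)$, so (3.2) and the oddness of $\psi$ give

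$$\lambda(v)=\int\psi(y)\phi(y+v)\,dy=-e^{-v^2/2}I(v),\qquad I(v)=2\int_0^c\psi(y)\phi(y)\sinh(vy)\,dy .$$

Thus $\lambda$ is odd on $[-k,k]$, and $\lambda'(0)=\int\psi\phi'=-I'(0)<0$.

For $0<v\le k$, the inequality $\sinh(vy)\le vy\cosh(vy)$, $y\ge0$, gives $0<I(v)\le vI'(v)$. Hence

$$-e^{v^2/2}\lambda'(v)=I'(v)-vI(v)\ge(1-v^2)I'(v)>0$$

and

$$0<R(v):=\frac{\lambda(v)}{v\lambda'(v)}\le\frac1{1-k^2}<2 .$$

With $R(0)=1$, the function $R$ is even and continuous on $[-k,k]$. Therefore $\kappa=\max|1-R|<1$. The matrix $f'(u)$ is diagonal with non-zero entries $\lambda'(u_i)$, and the $i$th coordinate of $N_f(u)$ is $(1-R(u_i))u_i$. □

## 5. CONSISTENCY AND THE LIMITING DISTRIBUTION

**(5.1) THEOREM:** *In the model (3.1)–(3.2), let $\psi\in\Psi_c$. With probability tending to one, the Newton sequence in (3.3) converges to a zero of $F_n$. Furthermore,*

$$T_n\xrightarrow{P}\theta,\qquad n^{1/2}(T_n-\theta)\xrightarrow{\mathcal D}N\big(0,\,V(\psi)\,C_0^{-1}\big).$$

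**Proof:** Take $r=k$. Applying (2.4) in each group to $\psi(x-v)$ and $\psi'(x-v)$ gives $\|f_n-f\|_B\xrightarrow{P}0$. By (3.2),

$$G(-k)=\tfrac12-\tfrac\alpha2+\gamma<\tfrac12<\tfrac12+\tfrac\alpha2+\gamma=G(k).$$

By the weak law, the empirical distribution function of the errors in each group is, with probability tending to one, below $\frac12$ at $-k$ and above $\frac12$ at $k$. The starting point then lies in $B$.

Now (2.3), (3.4) and (4.1) give convergence of the iterates, consistency, and

$$A(T_n-\theta)=-\big(f'(0)^{-1}+o_P(1)\big)f_n(0).$$

The coordinates of $f_n(0)$ are independent averages of i.i.d. variables with mean $0$ and variance $\int\psi^2\phi$. So $n^{1/2}f_n(0)\xrightarrow{\mathcal D}N(0,Q^{-1}\int\psi^2\phi)$. By Slutsky's theorem, $n^{1/2}(T_n-\theta)$ is asymptotically normal with mean $0$ and covariance

$$V(\psi)\,A^{-1}Q^{-1}(A^T)^{-1}=V(\psi)\,C_0^{-1}.\qquad\square$$

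## 6. UNKNOWN SCALE: A PRELIMINARY ESTIMATE

From now on $X_{il}=a_i^T\theta+\sigma\varepsilon_{il}$ with $\sigma>0$ unknown. The other assumptions of the model are unchanged. Write $x_t=\Phi^{-1}(1-t)$ and $b=(x_{\alpha/2}+x_{3\alpha/2})/(2x_\alpha)$. We use any scale estimate satisfying

$$s_n:=\hat\sigma_n/\sigma\xrightarrow{P}\beta\qquad\text{for some constant }\beta\in[1,b).\tag{6.1}$$

**(6.2) REMARK:** The estimate of Collins and Sheahan is the difference of the empirical $(1-\alpha)$- and $\alpha$-quantiles, divided by $2x_\alpha$. To make it regression invariant, we compute it from the residuals $X_{il}-M_i$. It then satisfies (6.1), as follows.

The levels $\alpha,\frac12,1-\alpha$ lie strictly between $G(-d)$ and $G(d)$, so the corresponding sample quantiles of the errors are consistent. In particular, the residuals differ from $\sigma(\varepsilon_{il}-G^{-1}(\frac12))$ by $o_P(1)$, uniformly in $i$ and $l$. Thus $\beta=(x_{\alpha-\gamma}+x_{\alpha+\gamma})/(2x_\alpha)$. This is even in $\gamma$. It increases strictly from $1$ to $b$ on $[0,\alpha/2]$, because $\phi(x_t)$ decreases with $|t-\frac12|$.

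The next result contains (7.20) and (7.26) of the thesis.

**(6.3) THEOREM:** *Assume (6.1) and let $\psi\in\Psi_{c/b}$. Define $T_n$ as in (3.3), with $\psi(\cdot/\hat\sigma_n)$ in place of $\psi$. Then $T_n\xrightarrow{P}\theta$ and*

$$n^{1/2}(T_n-\theta)\xrightarrow{\mathcal D}N\left(0,\ \sigma^2\,\frac{\int\psi^2(y)\phi(\beta y)\,dy}{\beta\left[\int\psi(y)\phi'(\beta y)\,dy\right]^2}\,C_0^{-1}\right).$$

**Proof:** In the coordinate $u=A(t-\theta)/\sigma$, the iteration is Newton's method for the map $f_n$ of (3.4) formed from $\psi(\cdot/s_n)$. Form $f$ from $\psi_\beta=\psi(\cdot/\beta)$, which belongs to $\Psi_c$. Apply (2.4) to $\psi((x-v)/s)$ and its $v$-derivative, with $(v,s)\in[-k,k]\times[\frac12,b]$. Their expectations are uniformly continuous in $(v,s)$, so (6.1) gives $\|f_n-f\|_B\xrightarrow{P}0$.

The proof of (5.1) now gives the result, with covariance $\sigma^2V(\psi_\beta)C_0^{-1}$, provided that for each $i$

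$$Z_n(s_n)-Z_n(\beta)\xrightarrow{P}0,\qquad\text{where }Z_n(s)=n_i^{-1/2}\sum_l\psi(\varepsilon_{il}/s).$$

For $\frac12\le s\le b$, the summands of $Z_n'(s)$ are uniformly bounded odd functions of the errors that vanish outside $[-c,c]$. They therefore have mean zero, and $E|Z_n'(s)|\le(EZ_n'(s)^2)^{1/2}\le K$ with $K$ independent of $n$ and $s$. For small $\delta$,

$$E\sup_{|s-\beta|\le\delta}|Z_n(s)-Z_n(\beta)|\le\int_{\beta-\delta}^{\beta+\delta}E|Z_n'(s)|\,ds\le2K\delta .$$

Markov's inequality and (6.1) give the required convergence. A change of variable puts $V(\psi_\beta)$ in the stated form. □

## 7. UNKNOWN SCALE: SIMULTANEOUS ESTIMATION

Let $\alpha\le.05$ and $\psi\in\Psi_{.9}$. This covers the scores of Section 8 of the thesis, which are treated there as odd. Let $U$ be standard normal, and put

$$\rho(y)=\int_{-\infty}^y\psi,\qquad\chi(y)=y\psi(y)-\rho(y).$$

The functions $\rho$ and $\chi$ are even and continuously differentiable, and they vanish outside $[-.9,.9]$. Let $(T_n,S_n)$ be the limit of Newton's method in $(t,\xi)$, started at $(\theta^*,\hat\sigma_n)$, for the system

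$$\sum_{i,l}a_i\,\psi\Big(\frac{X_{il}-a_i^Tt}{\xi}\Big)=0,\qquad\sum_{i,l}\chi\Big(\frac{X_{il}-a_i^Tt}{\xi}\Big)-(n-p)E\chi(U)=0.\tag{7.1}$$

If there is no limit, take the starting value.

Use the coordinates $z=(u,s-1)$, where $u=A(t-\theta)/\sigma$ and $s=\xi/\sigma$. Multiply (7.1) on the left by the inverse of $n\operatorname{diag}(A^TQ_n,1)$, and call the resulting map $f_n(z)$. Take $r=1/15$. By (2.4), $\|f_n-f\|_B\xrightarrow{P}0$, where

$$f(z)=\Big(\Lambda(u_1,s),\dots,\Lambda(u_p,s),\ \sum_iq_i\Gamma(u_i,s)-E\chi(U)\Big)^T,$$

$$\Lambda(v,s)=E\psi\Big(\frac{\varepsilon-v}s\Big),\qquad\Gamma(v,s)=E\chi\Big(\frac{\varepsilon-v}s\Big).$$

Let $w$ be the measure $2y\psi(y)\phi(y)\,dy$ on $[0,.9]$. Put $W_1=\int dw$ and $W_2=\int(2-y^2)\,dw$. Then $W_2\ge W_1>0$, and integration by parts gives $W_1=-\int\psi\phi'$ and $W_2=-E[U^2\psi'(U)]$.

**(7.2) LEMMA:** *This $f$ satisfies the hypotheses of (2.2) with $r=1/15$, and $f'(0)=\operatorname{diag}(-W_1,\dots,-W_1,W_2)$.*

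**Proof:** Let $|v|,|s-1|\le1/15$. Since $|v|+.9s<1.1<d$, only the normal part of $G$ contributes. In particular $f(0)=0$. Integrating the term in $\rho$ by parts, we have

$$\Lambda=s\int\psi(y)\phi(v+sy)\,dy,\qquad\Gamma=\int\psi(y)\big[sy\,\phi(v+sy)+\Phi(v+sy)\big]dy .$$

Write $x=sy$, $g=\phi(x)/\phi(y)$, $H=\cosh(vx)$ and $S=\sinh(vx)/(vx)$, with $S=1$ when $vx=0$. Differentiating, and combining $y$ with $-y$, gives the partial derivatives

$$\begin{aligned}
\Lambda_v&=-e^{-v^2/2}\int s^2g\,(H-v^2S)\,dw,\\
\Lambda_s=\Gamma_v&=-v\,e^{-v^2/2}\int sg\,\big[(1-x^2)S+H\big]\,dw,\\
\Gamma_s&=e^{-v^2/2}\int g\,\big[(2-x^2)H+v^2x^2S\big]\,dw .
\end{aligned}$$

Setting $(v,s)=(0,1)$ gives $f'(0)$.

For $0\le y\le.9$ we have $x\le.96$, $v^2\le.005$ and $|s^2-1|\le.14$. Consequently

$$.997\le e^{-v^2/2}\le1,\qquad1\le S\le H\le1.003,\qquad.94\le g\le1.06,\qquad.9\le\frac{2-x^2}{2-y^2}\le1.1 .$$

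Also $\partial_s\log(sg)=(1-x^2)/s$ lies in $(0,1/s]$. So $sg$ lies between $1$ and $s$, and $.86\le s^2g\le1.14$. Multiplying these bounds, we obtain

$$\begin{aligned}
.85<(.997)(.86)(.995)&\le-\Lambda_v/W_1\le(1.14)(1.003)<1.15,\\
|\Gamma_v|/W_2&\le|\Lambda_s|/W_1\le\tfrac1{15}\cdot\tfrac{16}{15}(2.006)<.15,\\
.82<(.997)(.94)(.9)&\le\Gamma_s/W_2\le(1.06)(1.1)(1.003)(1.005)<1.18 .
\end{aligned}$$

Put $P(z)=f'(0)^{-1}f'(z)$ and subtract the identity. Each of the first $p$ rows has absolute sum at most $.15+.15$. Since $\sum q_i=1$, the last row has absolute sum at most $.15+.18$. So $P(z)$ is within $.33$ of the identity, and it is invertible with $\|P(z)^{-1}\|\le1/.67$. As $f(0)=0$,

$$|N_f(z)|=\Big|P(z)^{-1}\int_0^1\big[P(z)-P(\tau z)\big]z\,d\tau\Big|\le\frac{.66}{.67}\,|z| .\qquad\square$$

**(7.3) THEOREM:** *Assume (6.1), $\alpha\le.05$ and $\psi\in\Psi_{.9}$. Then $(T_n,S_n)\xrightarrow{P}(\theta,\sigma)$. The vector $n^{1/2}(T_n-\theta,\,S_n-\sigma)$ is asymptotically normal with mean zero and block-diagonal covariance, the blocks being*

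$$\sigma^2V(\psi)\,C_0^{-1}\qquad\text{and}\qquad\sigma^2\,\frac{\operatorname{Var}\chi(U)}{\big(E[U^2\psi'(U)]\big)^2}.$$

**Proof:** We first locate the starting point. Since $\Phi(\frac1{15})-\frac12\ge\frac1{15}\phi(\frac1{15})>.025$, we have $k<1/15$.

Next, $-dx_t/d\log t=\mu(x_t)$, where Mills' ratio $\mu=(1-\Phi)/\phi$ is decreasing and satisfies $\mu(x)<1/x$ for $x>0$. Hence

$$x_{\alpha/2}-x_\alpha\le\mu(x_\alpha)\log2,\qquad x_\alpha-x_{3\alpha/2}\ge\mu(x_\alpha)\log\tfrac32 .$$

Since $x_\alpha>1.6$, it follows that $b-1\le\log(4/3)/(2x_\alpha^2)<1/15$. By (6.1) and the argument for the medians in (5.1), the starting point lies in $B$ with probability tending to one. So (2.3) applies, by (7.2).

Because $\psi\chi$ is odd and supported in $(-d,d)$, the variables $\psi(\varepsilon)$ and $\chi(\varepsilon)$ are uncorrelated. The centring term $pE\chi(U)/n$ is $o(n^{-1/2})$. The central limit theorem in each group therefore gives

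$$n^{1/2}f_n(0)\xrightarrow{\mathcal D}N\Big(0,\ \operatorname{diag}\big(Q^{-1}\textstyle\int\psi^2\phi,\ \operatorname{Var}\chi(U)\big)\Big).$$

Multiply by $-f'(0)^{-1}$ and return to the coordinates $(t,\xi)$. □

**(7.4) REMARK:** Theorem (7.3) gives (8.115) of the thesis and a corrected form of (8.117), whose proof is omitted there. The printed regression covariance retains the factor $\beta$. That factor should be replaced by $1$, because the final scale estimate is consistent. The printed scale variance is the product $E[U^2\psi'(U)]\operatorname{Var}\chi(U)$, which is negative, and it should be the quotient in (7.3). Lemma (7.2) replaces the computer-verified inequalities (8.87), (8.89), (8.91) and (8.92).
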